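# Snapshots or Samples: The Limit of Variance Reduction in Games with Many Players and Few Actions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that in general games with many players and a bounded number of actions, combining exact and sampled loss vectors saves at most polylogarithmic factors in the number of queries. More specifically, let a query return the loss vectors of all $N$ players at one profile, let $\epsilon$ be sufficiently small, and let $N\ge C\log^7(N/\epsilon)$ for a large constant $C$. Every randomized algorithm that finds an $\epsilon$-coarse correlated equilibrium needs either $\tilde\Omega(\min\{N,1/\epsilon^2\})$ exact queries at mixed profiles or $\tilde\Omega(\min\{\sqrt N/\epsilon,1/\epsilon^2\})$ queries at pure profiles. Up to logarithms, either budget suffices on its own.

The lower bound allows answers of infinite precision and outputs of any form. In this regime, it determines how far the query cost of the variance-reduced method in (ZKL23) can be improved.

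## 1 INTRODUCTION

How many samples is one exact loss vector worth? A player can observe its losses against one pure profile cheaply, while computing its expected losses against a mixed profile may take time exponential in the number of players. Variance reduction uses both operations. It computes an occasional exact *snapshot* and corrects it with many samples. For two-player zero-sum games with many actions, this improves on both deterministic mirror descent and plain sampling (CJST19; AM21).

Zhou, Kong and Li (ZKL23) carry the method over to general games with $N$ players and $A$ actions. Let Cost be the time needed for one exact loss vector. They compute a weak $\epsilon$-coarse correlated equilibrium (CCE) in time $\tilde O(\mathrm{Cost}+N^{7/2}\sqrt{A\,\mathrm{Cost}}/\epsilon)$. For a strong $\epsilon$-CCE their bound scales as $\mathrm{Cost}^{2/3}/\epsilon^{4/3}$, and they ask for a stochastic algorithm with rate $1/\epsilon$.

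The fractional powers of Cost come from balancing snapshots against samples. To know how far they can be improved, one must know which pairs $(K,S)$ of exact and pure query budgets suffice. Lower bounds for each oracle separately do not answer this, since the purpose of variance reduction is to beat both.

**Contributions.** We determine the sufficient pairs up to logarithms, assuming that $A$ is bounded, $\epsilon$ is sufficiently small and $N\ge C\log^7(N/\epsilon)$. A strong $\epsilon$-CCE can be found if and only if
$$K\gtrsim\min\{N,\epsilon^{-2}\}\qquad\text{or}\qquad S\gtrsim\min\{\sqrt N/\epsilon,\epsilon^{-2}\}.$$
Thus snapshots do not reduce the number of samples until there are enough of them to make sampling unnecessary. Table 1 gives the resulting costs, in which no fractional power of Cost survives.

Our main contribution is the lower bound. We build a chain of stages, each of which costs one exact query or many pure queries. The difficulty is that one real-valued answer depends on the whole game and could encode every stage. We hide this information in Gaussian noise whose covariance is matched to the later stages. We then prove that subsequent pure queries cannot strip the noise from earlier exact answers.

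For the converse, we give a cutting-plane algorithm that finds a strong $\epsilon$-CCE of any game with $\tilde O(\sqrt{NA}/\epsilon)$ pure queries and no snapshot. It attains the rate asked for in (ZKL23), although it is a centralized procedure and not a no-regret dynamic.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 constructs the hard games and proves Theorem 1. Section 5 presents the algorithm and Theorem 2. Section 6 combines them in Corollaries 1 and 2.

## 2 RELATED WORK

**Comparisons to existing algorithms.** Table 1 lists representative bounds. Regret bounds under exact feedback have since been sharpened (SP26), and our lower bound applies to those dynamics too. For two-player zero-sum games, the exact-query complexity is $\tilde\Theta(\epsilon^{-2/3})$ in high dimension (KS25; KOS26), also for randomized algorithms (WF26). Jin et al. (JKSW25) improve the trade-off between full and sampled queries for several problems, including Euclidean matrix games.

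| | Weak $\epsilon$-CCE | Strong $\epsilon$-CCE |
|---|---|---|
| Samples only (CBL06) | $\tilde O(N^3/\epsilon^2)$ | $\tilde O(N/\epsilon^2)$ |
| Exact only (DFG21) | $\tilde O(N^3\mathrm{Cost}/\epsilon)$ | $\tilde O(N^2\mathrm{Cost}/\epsilon)$ |
| Both (ZKL23) | $\tilde O(\mathrm{Cost}+N^{7/2}\sqrt{\mathrm{Cost}}/\epsilon)$ | $O(\mathrm{Cost}+N^{7/3}\mathrm{Cost}^{2/3}/\epsilon^{4/3})$ |
| Optimal (this paper) | $\tilde\Theta(\min\{N^2\mathrm{Cost},N^{5/2}/\epsilon\})$ | $\tilde\Theta(\min\{N^2\mathrm{Cost},N^{3/2}/\epsilon,N/\epsilon^2\})$ |

Table 1: Costs for bounded $A$. The last row counts query cost only (Section 3), under the assumptions of Corollaries 1 and 2.

**Query complexity of correlated equilibria.** With pure queries, regret minimization finds approximate equilibria efficiently (CBL06; GR16). Deterministic algorithms need exponentially many queries, and so do exact algorithms that pay for the support of their output (BB15; HN18). With exact queries, cutting-plane methods based on the duality of (HS89) need only polynomially many (PR08; JLB15). The exact-query half of Theorem 2 is essentially that method, run with centroids as in (BV04). We know of no earlier tight trade-off between the two oracles in many-player games.

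**Techniques.** Chains of hidden directions go back to (NY83), and chains whose links appear only in rare samples are used in (ACD+23). Encoding a game as a flow on the hypercube is due to Hart and Nisan (HN18). Our coupling of two flows resembles the relational adversary of (Aar06), and our soft tests resemble the sparse vector technique (DR14). Bounding the total depth of cuts is an idea from contextual recommendation (GGK+21), where a Euclidean $O(\sqrt d)$ bound is now known (Sak26; GGL+26). We prove the simplex version that we need directly.

## 3 PRELIMINARY

**Notation.** Logarithms are natural, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(NA/\epsilon)$. Products of vectors are coordinatewise. For finite sets $Q\subseteq I$, let $\mathbb R^Q$ be the vectors in $\mathbb R^I$ that vanish outside $Q$, and let $f_Q$ be the projection of $f$ onto $\mathbb R^Q$.

**Basics of game.** There are $N\ge2$ players, each with $A\ge 2$ actions and a loss $F_i(a)\in[0,1]$. The loss vector $F_i(\sigma_{-i})$ lists the expected loss of each action of player $i$ when the others independently follow $\sigma_{-i}$.

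**Coarse correlated equilibrium.** For a distribution $\zeta$ over pure profiles, put
$$\mathrm{Gap}_i(\zeta)=\mathbb E_{a\sim\zeta}F_i(a)-\min_b\mathbb E_{a\sim\zeta}F_i(b,a_{-i}).$$

**Definition 1** (ZKL23). *$\zeta$ is a weak $\epsilon$-CCE if $\sum_i\mathrm{Gap}_i(\zeta)\le\epsilon$, and a strong $\epsilon$-CCE if $\max_i\mathrm{Gap}_i(\zeta)\le\epsilon$.*

An algorithm *finds* such an equilibrium if, on every game, either its output is one with probability at least $2/3$, or the mean of its output is one. The second alternative is the criterion of (ZKL23). Our lower bound covers both, and our upper bounds meet the first.

**Queries.** An *exact query* names any mixed profile $\sigma$ and returns $(F_i(\sigma_{-i}))_{i\le N}$ with infinite precision. A *pure query* does the same for a pure profile. Algorithms may be randomized and adaptive, and have no other access to the game. An algorithm has *budget* $(K,S)$ if on every game it makes at most $K$ exact and $S$ pure queries in expectation.

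The *query cost* charges $N\cdot\mathrm{Cost}$ per exact query and $NA$ per pure query, where $\mathrm{Cost}\ge A$ is a free parameter. This matches the accounting in (ZKL23). A round there takes a snapshot with probability $p$, samples $N$ profiles, and costs $O(pN\,\mathrm{Cost}+N^2A)$.

## 4 A CHAIN OF HIDDEN STAGES

In this section, we construct a random game with actions $\pm1$. Assume $\epsilon\le\epsilon_0$ and $N\ge C\log^7(N/\epsilon)$, for a small constant $\epsilon_0$ and a large constant $C$.

Each stage hides a direction $v_j$, which is displayed only at one hidden vertex of a hypercube. One group of players forces every equilibrium to visit that vertex. Another group then has regret unless it is already correlated with $v_j$, and this correlation opens the next stage.

**Parameters.** Set
$$M=\lceil N/\epsilon^2\rceil,\quad \delta=M^{-20},\quad \ell=\log(1/\delta),\quad P=\lfloor N/2\rfloor,\quad\theta=\sqrt{2P\ell},\quad W=\theta/\ell,$$
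$$n=\Big\lfloor\min\Big\{\frac{P}{1000\ell^3},\frac1{(400\epsilon)^2}\Big\}\Big\rfloor,\qquad \mu=\frac{P}{4\sqrt n}.$$
Let $L=2^m$ be the power of two with
$$\frac1{400\epsilon}<\sqrt n\,L\le\frac1{200\epsilon},\tag{1}$$
and put $J=\lfloor P/m\rfloor$ and $L'=L/(100(m+1))$. Then $1\le m\le\ell\le W$.

We also have $\sqrt n\ge250m^2$. If the first term defines $n$, this follows from the assumption on $N$. Otherwise $m=1$, and it follows from $\epsilon\le\epsilon_0$.

**A hidden vertex.** A *flow* $\phi$ assigns a number $\phi_k(z_{-k})$ to the edge of $\{\pm1\}^m$ at $z$ in direction $k$. Its divergence is $\operatorname{div}\phi(z)=\sum_kz_k\phi_k(z_{-k})$.

**Lemma 1.** *There is a random tuple $\omega=(s,\phi,\phi',\Gamma,\Gamma')$, consisting of a vertex, two flows and two vertex sets, with the following properties.*

1. *Always, $\operatorname{div}\phi(z)=1/L-\mathbf 1[z=s]$ and $\|\phi\|_\infty,\|\phi'\|_\infty\le500m$.*
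2. *$\Gamma$ is independent of $\phi'$, and $\Gamma'$ is independent of $(s,\phi)$. Each of the two sets contains any fixed vertex with probability at most $(m+1)/L$.*
3. *Let $X$ consist of $s$ and the endpoints of all edges on which $\phi\ne\phi'$. Then $X\subseteq\Gamma\cup\Gamma'$ with probability at least $0.98$.*

**Stages.** Let $I$ be the set of pairs $(i,a_{-i})$. A vector $g\in\mathbb R^I$ with $\|g\|_\infty\le2$ defines the game
$$F_i(a)=\tfrac12+\tfrac14a_i\,g(i,a_{-i}).$$
The first $P$ players are *direction players*, with joint action $x\in\{\pm1\}^P$. The next $mJ$ are *location players*, indexed by $(k,b)$ with $k\le m$ and $b\le J$. They select the vertex $z$ with $z_k=\prod_ba_{k,b}$. Any remaining players are idle.

For $j=1,\dots,n$, independently draw a uniform $v_j\in\{\pm1\}^P$ and a copy $\omega_j$ of the tuple in Lemma 1. Define $H_j\in\mathbb R^I$ by
$$H_j(i,a_{-i})=\begin{cases}-v_j(i)\,\mathbf 1[z=s_j]&\text{if $i$ is a direction player},\\[2pt] \frac\mu J\,\phi_{j,k}(z_{-k})\prod_{b'\ne b}a_{k,b'}&\text{if }i=(k,b),\\[2pt]0&\text{if $i$ is idle}.\end{cases}$$
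The decoy $H_j'$ is defined with $\phi'_j$ in place of $\phi_j$, and with zero for the direction players. Since $\mu/J\le m/(2\sqrt n)$, both vectors have entries in $[-1,1]$.

**Tests.** Let $p(y)=(1+e^{-(y-2\theta)/W})^{-1}$ and $T(y)=p(y)\mathbf 1[y>\theta]$. Define $T_j\in[0,1]^I$ by
$$T_j(i,a_{-i})=T\Big(\sum_{i'\le P,\ i'\ne i}v_j(i')x_{i'}\Big).$$
By Hoeffding's inequality, for every fixed $e\in I$ and every fixed $x$,
$$\Pr[T_j(e)\ne0]\le\delta,\qquad\Pr[\langle v_j,x\rangle>\theta]\le\delta.\tag{2}$$

**Matched noise.** Start from $G_{n+1}=0$ and $\xi_n=0$. For $j=n,\dots,1$, set
$$G_j=(1-T_j)H_j+T_jG_{j+1}+\xi_j,\qquad G'_j=H'_j+\xi_j.\tag{3}$$
For $j<n$, the vector $\xi_j$ is an independent centered Gaussian with covariance
$$\Sigma_j=M^{-6}\,\mathrm{Id}+M^{10}\,\mathbb E[t_jt_j^\top],\qquad\text{where }t_j=T_j(G_{j+1}-G'_{j+1}).\tag{4}$$
The expectation is unconditional, so $\Sigma_j$ is a fixed matrix. Our game is $G=G_1$. With $R_j=T_1\cdots T_{j-1}$, it equals
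$$G=\sum_jR_j(1-T_j)H_j+\sum_jR_j\xi_j.\tag{5}$$

### 4.1 THEORETICAL ANALYSIS

**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, $N\ge C\log^7(N/\epsilon)$ and $A\ge2$. If an algorithm with budget $(K,S)$ finds a weak $N\epsilon$-CCE, and in particular if it finds a strong $\epsilon$-CCE, then*
$$K\ge\frac{c\min\{N,\epsilon^{-2}\}}{\log^3(N/\epsilon)}\qquad\text{or}\qquad S\ge\frac{c\min\{\sqrt N/\epsilon,\epsilon^{-2}\}}{\log^{5/2}(N/\epsilon)}.$$

The theorem follows from two lemmas. Equilibria must pass the last test (Appendix B), and algorithms with a small budget cannot (Appendix A).

**Lemma 2.** *With probability at least $0.99$, we have $\|G\|_\infty\le2$ and every weak $N\epsilon$-CCE of $G$ gives probability at least $2/3$ to $\{\langle v_n,x\rangle>\theta\}$.*

**Lemma 3.** *Suppose an algorithm always makes at most $n/4$ exact queries and $nL'/4$ pure queries, and outputs a pure profile. When it is run on $G$, its output satisfies $\langle v_n,x\rangle>\theta$ with probability at most $0.12$.*

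*Proof of Theorem 1.* By duplicating actions, we may assume $A=2$. Suppose $K\le n/400$ and $S\le nL'/400$. Stop the algorithm if it is about to exceed a limit in Lemma 3. On each game this happens with probability at most $0.02$, by Markov's inequality. Output a profile drawn from the algorithm's distribution, or an arbitrary profile if it was stopped.

Under either success criterion, Lemma 2 shows that this profile has $\langle v_n,x\rangle>\theta$ with probability at least $0.99(4/9-0.02)>0.4$. This contradicts Lemma 3. Hence $K>n/400$ or $S>nL'/400$. Finally, $n=\Omega(\min\{N/\ell^3,\epsilon^{-2}\})$, equation (1) gives $nL'=\Omega(\sqrt n/(\epsilon\ell))$, and $\ell=O(\log(N/\epsilon))$. ∎

## 5 CUTTING PLANES WITHOUT SNAPSHOTS

In this section, $N$ and $A$ are arbitrary. Put $d=NA$. Define $r(a)\in[-1,1]^d$ by $r_{i,b}(a)=F_i(a)-F_i(b,a_{-i})$, and let $r(\sigma)=\mathbb E_{a\sim\sigma}r(a)$. A query reveals the corresponding vector $r$.

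Let $\mathcal Y=\{y\in\mathbb R^d_{\ge0}:\|y\|_1\le1\}$. For $y\in\mathcal Y$, let $\sigma^y_i(b)$ be proportional to $y_{i,b}$, and arbitrary if these weights all vanish. Since $\sum_b\sigma_i(b)r_{i,b}(\sigma)=0$ for every $\sigma$ and $i$, we have the identity of (HS89):
$$\langle y,r(\sigma^y)\rangle=0.\tag{6}$$

Let $\rho$ be the probability measure on $\mathcal Y$ with density proportional to $\exp(-d\sum_ky_k\log y_k)$. For a convex body $\mathcal C\subseteq\mathcal Y$, let $Y$ have law $\rho$ conditioned on $\mathcal C$. Call $y\in\mathcal C$ a *center* if $|\langle y-\mathbb EY,r\rangle|\le0.1\sqrt{\operatorname{Var}\langle Y,r\rangle}$ for all $r$. For example, $\mathbb EY$ is a center.

---
**Algorithm 1** Entropic cutting planes

1. Set $\mathcal C=\mathcal Y$, and let $y$ be a center of $\mathcal C$.
2. Obtain $r$ by a pure query at $a\sim\sigma^y$ (sampled version) or an exact query at $\sigma^y$ (exact version).
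3. If $\langle y,r\rangle\ge\epsilon/2$, go to Line 2. Otherwise store $r$ with its profile.
4. If a convex combination of stored vectors has all coordinates at most $\epsilon$, **return** the same mixture of their profiles.
5. Replace $\mathcal C$ by $\{y'\in\mathcal C:\langle y',r\rangle\ge\epsilon/2\}$, let $y$ be a new center, and go to Line 2.

---

Call $\gamma=\epsilon/2-\langle y,r\rangle$ the *depth* of a query. The entropy in $\rho$ makes deep cuts remove almost all the mass.

**Lemma 4.** *If a cut in Line 5 keeps a fraction $q$ of the mass of $\mathcal C$, then $q\le3/4$ and $\gamma\le5\log(1/q)/\sqrt d$.*

*Proof.* For a density proportional to $e^{-V}$ on a convex body, with $\nabla^2V\succ0$, the Brascamp–Lieb inequality (BL76) states that $\operatorname{Var}\langle Y,r\rangle\le\mathbb E[r^\top(\nabla^2V(Y))^{-1}r]$. Here the right side is $\frac1d\mathbb E\sum_kY_kr_k^2\le1/d$.

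We have $r\neq0$, since otherwise Line 4 returns. Let $Z$ be $\langle Y,r\rangle$ normalized to mean zero and variance one. Since $y$ is a center and $\gamma>0$, we get $q\le\Pr[Z\ge\gamma\sqrt d-0.1]$.

The variable $Z$ is log-concave. Hence its density is at most $1$, $\Pr[Z\le0]\ge1/e$, and $\Pr[Z\ge t]\le e^{1-t}$ (LV07, Section 5). Thus $q\le1-1/e+0.1<3/4$, and $\gamma\sqrt d\le1.1+\log(1/q)\le5\log(1/q)$. ∎

**Theorem 2.** *For every game and every $\epsilon\in(0,1]$, Algorithm 1 returns a strong $\epsilon$-CCE almost surely. The sampled version makes $O(\sqrt{NA}\log(NA/\epsilon)/\epsilon)$ pure queries in expectation. The exact version makes $O(NA\log(NA/\epsilon))$ exact queries.*

*Proof.* Line 4 certifies the output. Whenever its test fails, the minimax theorem gives a probability vector $u$ with $\langle u,r\rangle>\epsilon$ for all stored $r$. The set produced by Line 5 then contains $(1-\epsilon/4)u+(\epsilon/4)\mathcal Y$.

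On $\mathcal Y$ we have $-\log d\le\sum_k y_k\log y_k\le0$. Therefore $\rho(\mathcal C)\ge e^{-\Phi}$ throughout, where $\Phi=d\log(4d/\epsilon)$. By Lemma 4, Line 5 runs at most $4\Phi$ times, and the depths of these cuts sum to at most $5\Phi/\sqrt d$.

In the exact version, (6) shows that every query is stored, so there are at most $4\Phi+1$ queries. In the sampled version, the positive parts of all depths sum to at most $5\Phi/\sqrt d+2$, including the final query. By (6), each positive part has conditional expectation at least $\epsilon/2$. The expected number of queries is therefore at most $(10\Phi/\sqrt d+4)/\epsilon$. ∎

**Discussion on computation.** Theorem 2 counts queries. The remaining work consists of $O(NA)$ operations per query and $O(\Phi)$ linear programs and center computations. With high probability, the average of polynomially many draws of $Y$ is a center, and such draws are provided by log-concave sampling (BV04; LV07).

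## 6 OPTIMAL QUERY COST TO APPROXIMATE CCE

We use one more known bound. If all players run Hedge against the realized actions of the others, their empirical play is a strong $\epsilon$-CCE with probability at least $2/3$ after $O(\log(NA)/\epsilon^2)$ rounds (CBL06). Each round is one pure query, which can also be made as an exact query. For bounded $A$, this bound and Theorem 2 attain each alternative of Theorem 1, up to logarithms, with the other budget equal to zero.

### 6.1 WEAK CCE

**Corollary 1.** *Let $A=O(1)$, $\epsilon\le1$ and $N\ge C'\log^7(N/\epsilon)$, for a large absolute constant $C'$. The optimal worst-case expected query cost of finding a weak $\epsilon$-CCE is $\tilde\Theta(\min\{N^2\mathrm{Cost},\,N^{5/2}/\epsilon\})$.*

*Proof.* Theorem 1 at accuracy $\epsilon/N$ gives $K=\tilde\Omega(N)$ or $S=\tilde\Omega(N^{3/2}/\epsilon)$. Theorem 2 at the same accuracy attains each bound. Multiply by the prices of the queries. ∎

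### 6.2 STRONG CCE

**Corollary 2.** *Under the assumptions of Theorem 1 and with $A=O(1)$, the optimal worst-case expected query cost of finding a strong $\epsilon$-CCE is $\tilde\Theta(\min\{N^2\mathrm{Cost},\,N^{3/2}/\epsilon,\,N/\epsilon^2\})$.*

*Proof.* The two versions of Algorithm 1 and Hedge attain the three terms. Theorem 1 gives the lower bound, with a fourth term $N\,\mathrm{Cost}/\epsilon^2$ in the minimum. This term is redundant because $\mathrm{Cost}\ge1$. ∎

## 7 CONCLUSION

For games with a bounded number of actions and at least polylogarithmically many players, we have determined the trade-off between snapshots and samples up to logarithms. An optimal algorithm needs only one of the two oracles.

Two questions remain. First, for growing $A$ our bounds differ by a factor of up to $A$ for exact queries and $\sqrt A$ for pure queries. The benefit of variance reduction in two-player games suggests a richer trade-off there. Second, our queries return all $N$ loss vectors at a profile. The optimal cost may be smaller when each loss vector is charged separately.

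## REFERENCES

- (Aar06) S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.
- (ACD+23) Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- (AM21) A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. arXiv:2102.08352.
- (BB15) Y. Babichenko, S. Barman. Query complexity of correlated equilibrium. *ACM TEAC*, 2015.
- (BL76) H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- (BV04) D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.
- (CBL06) N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- (CJST19) Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.
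- (DFG21) C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. *NeurIPS*, 2021.
- (DR14) C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- (GGK+21) S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.
- (GGL+26) A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, D. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735.
- (GR16) P. Goldberg, A. Roth. Bounds for the query complexity of approximate equilibria. *ACM TEAC*, 2016.
- (HN18) S. Hart, N. Nisan. The query complexity of correlated equilibria. *Games Econ. Behav.*, 2018.
- (HS89) S. Hart, D. Schmeidler. Existence of correlated equilibria. *Math. Oper. Res.*, 1989.
- (JKSW25) Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv:2509.02526.
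- (JLB15) A. Jiang, K. Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. *Games Econ. Behav.*, 2015.
- (KOS26) I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- (KS25) G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. Extended version, 2025.
- (LV07) L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- (NY83) A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- (PR08) C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. *J. ACM*, 2008.
- (Sak26) S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.
- (SP26) A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976.
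- (WF26) W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
- (ZKL23) Y. Zhou, F. Kong, S. Li. Stochastic no-regret learning for general games with variance reduction. *ICLR*, 2023.

## A PROOF

For a positive definite matrix $\Sigma$, write $\|\chi\|_\Sigma=\sqrt{\chi^\top\Sigma\chi}$. For a subspace $U$, write
$$|t|_U=\sup\{\langle\chi,t\rangle:\chi\in U,\ \|\chi\|_\Sigma\le1\}.$$
Then $|t|_U^2=\sum_k\langle\chi_k,t\rangle^2$ for every $\Sigma$-orthonormal basis $(\chi_k)$ of $U$.

### A.1 USEFUL LEMMAS

**Lemma 5.** *For $j<n$ and every $h$ with at most $M$ nonzero coordinates, $\|h\|_{\Sigma_j}\le2M^{-3}\|h\|_2$. In particular, each coordinate of $\xi_j$ has standard deviation at most $2M^{-3}$.*

*Proof.* We use backward induction on $j$. Unrolling (3) gives
$$|(G_{j+1}-G'_{j+1})(e)|\le2+\sum_{l>j+1}|\xi_l(e)|.$$
The left side thus has second moment at most $9$, and it is independent of $v_j$. By (2), $\mathbb E\,t_j(e)^2\le9\delta$. Cauchy–Schwarz now gives
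$$\|h\|_{\Sigma_j}^2\le(M^{-6}+9M^{11}\delta)\|h\|_2^2\le4M^{-6}\|h\|_2^2.\qquad∎$$

**Lemma 6.** *Let $\xi\sim\mathcal N(0,\Sigma)$ and fix $t$. A deterministic procedure adaptively chooses a bounded number of vectors $\chi$ and observes $\langle\chi,Y\rangle$. Suppose their span $U$ always satisfies $|t|_U\le\eta$. Then its records for $Y=\xi$ and $Y=\xi+t$ are within total variation distance $\eta/2$.*

*Proof.* Apply Gram–Schmidt in the $\Sigma$ inner product as the vectors arrive, discarding dependent ones. This gives an equivalent record. Given the past, the observation along the next basis vector $\chi_k$ is $\mathcal N(0,1)$ in the first case and $\mathcal N(\langle\chi_k,t\rangle,1)$ in the second. By the chain rule, the relative entropy is $\frac12\mathbb E\sum_k\langle\chi_k,t\rangle^2\le\eta^2/2$. Pinsker's inequality finishes the proof. ∎

Pure queries can subtract large coordinates from an earlier exact measurement and expose what remains. The next lemma handles all such choices with one subspace fixed in advance.

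**Lemma 7.** *Every subspace $U\subseteq\mathbb R^I$ of dimension at most $M$ lies in a subspace $U^*$ of dimension at most $3M^3$ with the following property. For every $Q\subseteq I$ with $|Q|\le M$ and every $\chi\in U+\mathbb R^Q$, some $\chi^*\in U^*$ satisfies $\chi-\chi^*\in\mathbb R^Q$ and $\|\chi-\chi^*\|_2\le2\|\chi\|_2$.*

*Proof.* Let $Q_0=\emptyset$. Given $Q_l$, let $B_l$ consist of the coordinates $e\notin Q_l$ such that
$$f(e)^2>\|f_{I\setminus Q_l}\|_2^2/(2M)\quad\text{for some }f\in U,$$
and put $Q_{l+1}=Q_l\cup B_l$. The orthogonal projector onto $\{f_{I\setminus Q_l}:f\in U\}$ has trace at most $M$, and its diagonal entries on $B_l$ exceed $1/(2M)$. Hence $|B_l|\le2M^2$, and $U^*=U+\mathbb R^{Q_M}$ has dimension at most $3M^3$.

The sets $B_0,\dots,B_M$ are disjoint, so $Q$ misses some $B_l$. Write $\chi=f+h$ with $f\in U$ and $h\in\mathbb R^Q$, and let $E=Q\setminus Q_l$. Then $\|f_E\|_2^2\le\frac12\|f_{I\setminus Q_l}\|_2^2$, so
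$$\|f_E\|_2\le\|f_{I\setminus(Q\cup Q_l)}\|_2\le\|\chi\|_2.$$
Take $\chi^*=f+h_{Q_l}\in U^*$. Then $\chi-\chi^*=h_E=\chi_E-f_E$ has norm at most $2\|\chi\|_2$. ∎

Now take $\Sigma=\Sigma_j$. Lemma 5 and $\Sigma_j\succeq M^{-6}\mathrm{Id}$ give $\|\chi^*\|_\Sigma\le5\|\chi\|_\Sigma$. If $t$ vanishes on $Q$, then $\langle\chi,t\rangle=\langle\chi^*,t\rangle$. Consequently,
$$|t|_{U+\mathbb R^Q}\le5\,|t|_{U^*}\qquad\text{whenever }|Q|\le M\text{ and }t_Q=0.\tag{7}$$

### A.2 PROOF OF LEMMA 3

Regard the algorithm as deterministic given a seed. It can be run on any $g\in\mathbb R^I$, stopping with an arbitrary output if an answer is out of range. A query reveals $N$ inner products $\langle\chi,g\rangle$, which for a pure query are $N$ coordinates of $g$. By (1), there are at most $nL\le\epsilon^{-2}$ queries, and hence at most $M$ inner products.

Divide a run into consecutive *phases*. Phase $j$ ends with its first query that is exact, or is pure with $z\in X_j$. Let $V_j(g)$ be the record of the run on $g$ up to the query that ends phase $j$, including that query but not its answer. If phase $j$ does not end, $V_j(g)$ is the whole run with its output.

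Let $G^{[j]}$ be the vector obtained from recursion (3) when $G_j$ is replaced by $G'_j$. We will repeatedly use the following fact.

> $(\ast)$ The run on $G^{[j]}$ is a function of the seed, $(v_l,\omega_l)_{l<j}$, $\phi'_j$ and $(\xi_l)_{l\le j}$.

Let $Z_j$ consist of the seed, all $v_l$ and $\omega_l$, and $\xi_j,\dots,\xi_n$. Let $\Delta_j$ be the total variation distance between $(Z_j,V_j(G))$ and $(Z_j,V_j(G^{[j]}))$.

**Step 1: $\Delta_j\le2j/M^2$.** Call a query of phase $j$ *lucky* if it does not end the phase and $T_j$ is nonzero at one of its coordinates. By $(\ast)$ and (2), phase $j$ of the run on $G^{[j]}$ contains a lucky query with probability at most $M\delta$.

Consider a query of phase $j$ that is not lucky and does not end the phase. At its coordinates we have $T_j=0$ and $H_j=H'_j$, and hence
$$G_j=G'_j.\tag{8}$$
This proves $\Delta_1\le M\delta$.

Let $j\ge2$, and write $t=t_{j-1}$, $\xi=\xi_{j-1}$ and $\Sigma=\Sigma_{j-1}$. Condition on the seed, all $v_l$ and $\omega_l$, and all $\xi_l$ with $l\ne j-1$. Then $t$ is fixed, and for a fixed vector $g_0$,
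$$G^{[j]}=g_0+R_{j-1}\xi,\qquad G=g_0+R_{j-1}(\xi+t).$$
Thus the algorithm measures $\xi$ or $\xi+t$ along the vectors $R_{j-1}\chi$.

Before answering each query, apply the following rules in order.

- (a) Stop if the query ends phase $j$.
- (b) Stop if it is a lucky query of phase $j$.
- (c) Stop if the span $U'$ of all vectors $R_{j-1}\chi$ so far, including the new ones, has $|t|_{U'}>M^{-2}$.

By Lemma 6, the two stopped records can be coupled to agree except with probability $M^{-2}/2$. Extend each to a full run according to its conditional law. If the stopped records agree and neither (b) nor (c) was used, then the two records $V_j$ agree. Averaging over the conditioning gives
$$\Delta_j\le\tfrac12M^{-2}+M\delta+\Pr[\text{rule (c) stops the run on }G].\tag{9}$$

Let $U$ be the span of the vectors $R_{j-1}\chi$ from all queries in $V_{j-1}$, including the last. If (c) stops the run, then $U'\subseteq U+\mathbb R^Q$, where $Q$ is the set of coordinates queried so far in phase $j$. By (8) and (4), $t$ vanishes on $Q$. So (7) implies the event
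$$\mathcal E=\{|t|_{U^*}>M^{-2}/5\}.$$
This event is determined by $(Z_{j-1},V_{j-1})$. Its probability therefore changes by at most $\Delta_{j-1}$ if the algorithm is run on $G^{[j-1]}$ instead.

In that run, $U$ is a function of the seed, $(v_l)_{l<j-1}$ and $(\omega_l,\xi_l)_{l\le j-1}$. The vector $t$ is a function of $(v_l)_{l\ge j-1}$ and $(\omega_l,\xi_l)_{l\ge j}$. They are independent. By (4), $\mathbb E\langle\chi,t\rangle^2\le M^{-10}$ for each fixed $\chi$ with $\|\chi\|_\Sigma=1$. Hence $\mathbb E|t|_{U^*}^2\le3M^{-7}$, and Markov's inequality gives $\Pr[\mathcal E]\le75M^{-3}$ in that run.

Substituting into (9), we get $\Delta_j\le\Delta_{j-1}+2M^{-2}$. In particular, $\Delta_j\le0.01$ for all $j\le n$.

**Step 2: few phases are short.** Call phase $j$ *short* if it has at most $L'$ queries and ends with a pure query. In that case $X_j\not\subseteq\Gamma_j\cup\Gamma'_j$, or the last query has $z\in\Gamma'_j$, or it has $z\in\Gamma_j$. We bound these three cases for the run on $G$, using Lemma 1.

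- The first case has probability at most $0.02$.
- The run on $G$ and the starting time of phase $j$ are jointly independent of $\Gamma'_j$. So the second case has probability at most $L'(m+1)/L=0.01$.
- By $(\ast)$, the run on $G^{[j]}$ and the starting time of phase $j$ are jointly independent of $\Gamma_j$. The third case is determined by $(Z_j,V_j)$, so its probability is at most $0.01+\Delta_j\le0.02$.

Each phase is therefore short with probability at most $0.05$. At most $n/4$ phases end with an exact query, and at most $n/4$ contain more than $L'$ pure queries. If phase $n$ ends, then at least $n/2$ phases are short. By Markov's inequality, this has probability at most $0.1$.

**Step 3: the output.** The event that phase $n$ does not end and the output has $\langle v_n,x\rangle>\theta$ is determined by $(Z_n,V_n)$. On $G^{[n]}$ the output is independent of $v_n$. By (2), the event has probability at most $\delta+\Delta_n\le0.02$ on $G$. Adding the bound from Step 2 gives $0.12$. ∎

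## B MISSING PROOFS

*Proof of Lemma 1.* Join two vertices $z,z'$ by the path that corrects their coordinates in order. Putting suitable signs on its edges gives a flow $\psi_{z,z'}$ with divergence $\mathbf 1_z-\mathbf 1_{z'}$ and Euclidean norm at most $\sqrt m$.

Let $\phi^s$ be the flow of least Euclidean norm with divergence $1/L-\mathbf 1_s$. Averaging $\psi_{z,s}$ over $z$ shows that it exists and has norm at most $\sqrt m$. Let $\Pi$ be the orthogonal projector onto divergence-free flows, so that $\Pi\phi^s=0$.

Draw independent uniform vertices $s,o,s'$. Let $\Gamma$ be the vertex set of the path from $s$ to $o$, and $\Gamma'$ that of the path from $o$ to $s'$. Each consists of $m+1$ uniformly distributed vertices, with repetitions allowed. Put $\psi=\psi_{s,o}+\psi_{o,s'}$.

Given $(s,o,s')$, take
$$\phi\sim\mathcal N(\phi^s,10^4m\,\Pi),\qquad\phi'\sim\mathcal N(\phi^{s'},10^4m\,\Pi).$$
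The means of $\phi+\psi$ and $\phi'$ differ by a divergence-free flow, which must equal $\Pi\psi$. Its norm is at most $2\sqrt m$. By Pinsker's inequality, the two laws are within total variation distance $0.01$. Couple them so that $\phi'=\phi+\psi$ with probability at least $0.99$.

Finally, replace $\phi$ by $\phi^s$ if $\|\phi\|_\infty>500m$, and treat $\phi'$ in the same way. Each replacement has probability at most $m2^me^{-12m}<0.001$, by a Gaussian union bound. This proves properties 1 and 3. Given $(s,o,s')$, the law of $\phi$ depends only on $s$, and the law of $\phi'$ depends only on $s'$. This proves property 2. ∎

*Proof of Lemma 2.* We first specify the good event. Given the $v_j$, Lemma 5 shows that each coordinate of $\sum_jR_j\xi_j$ is a centered Gaussian of variance at most $4M^{-5}$. So all coordinates have magnitude at most $1/M$, except with probability $N2^Ne^{-M^3/8}$. The weights $R_j(1-T_j)$ in (5) are nonnegative and sum to at most one, so in this case $\|G\|_\infty\le2$.

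For direction players, let $u_i=\operatorname{sign}\sum_jv_j(i)$. For the other players, let $u_i=0$. By symmetry and Khintchine's inequality,
$$\mathbb E[v_j(i)u_i]=\frac1n\,\mathbb E\Big|\sum_lv_l(i)\Big|\ge\frac1{\sqrt{2n}}.$$
By Hoeffding's inequality, $\sum_{i\le P}v_j(i)u_i\ge2\mu$ for all $j$, except with probability $ne^{-P/(50n)}\le n\delta$. Both events hold with probability at least $0.99$. We assume them from now on.

We next show that the stage weights are stable. For $y\in\mathbb R^n$, put $w_j(y)=(1-T(y_j))\prod_{l<j}T(y_l)$. Define $\tilde w_j$ in the same way with $p$ in place of $T$. Since $|T-p|\le\delta$, we have $|w_j-\tilde w_j|\le n\delta$. Moreover,
$$\|\nabla\tilde w_j\|_1=\frac{\tilde w_j}W\Big(p(y_j)+\sum_{l<j}(1-p(y_l))\Big)\le\frac{\tilde w_j\log(1/\tilde w_j)}W\le\frac\ell W(\tilde w_j+\delta).$$
Thus $\log(\tilde w_j+\delta)$ is $(\ell/W)$-Lipschitz in $\|\cdot\|_\infty$. Since $\ell\le W$, it follows that
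$$|w_j(y')-w_j(y)|\le\frac{2\ell}Ww_j(y)+6n\delta\qquad\text{if }\|y'-y\|_\infty\le1.\tag{10}$$

Fix a profile $a$, and set $y_j=\langle v_j,x\rangle$ and $w_j=w_j(y)$. If $y_j>3\theta$, then $w_j\le\delta$. So $w_jy_j\le3\theta w_j+P\delta$ in every case.

Let $G^0$ be the first sum in (5). A direction player's weights are evaluated at a point within distance one of $y$. By (10),
$$\sum_{i\le P}(x_i-u_i)G^0(i,a_{-i})\ge\sum_j\mathbf 1[z=s_j]\,w_j\Big(2\mu-3\theta-\frac{4P\ell}W\Big)-13Pn^2\delta.$$
The expression in parentheses is at least $\mu$, because $3\theta+4P\ell/W\le5\sqrt{2P\ell^3}\le\mu$ by the choice of $n$.

The weights of the location players are evaluated at $y$ itself. Their total contribution is
$$\sum_{i=(k,b)}a_iG^0(i,a_{-i})=\mu\sum_jw_j\operatorname{div}\phi_j(z)=\mu\sum_jw_j\Big(\frac1L-\mathbf 1[z=s_j]\Big).$$
When we add the two contributions, the indicators cancel. Also $\sum_jw_j=1-\prod_jT(y_j)\ge\mathbf 1[y_n\le\theta]$, and $\mu/L\ge16N\epsilon$ by (1). The error terms, including the noise, total at most $13Pn^2\delta+2N/M\le N\epsilon$. Hence, for every $a$,
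$$\sum_{i=1}^N(a_i-u_i)G(i,a_{-i})\ge16N\epsilon\,\mathbf 1[y_n\le\theta]-N\epsilon.$$

Player $i$ may deviate to the mixed action with mean $u_i$, so $\mathrm{Gap}_i(\zeta)\ge\frac14\mathbb E_\zeta[(a_i-u_i)G(i,a_{-i})]$. Therefore
$$\sum_i\mathrm{Gap}_i(\zeta)\ge N\epsilon\Big(4\Pr_\zeta[y_n\le\theta]-\frac14\Big).$$
A weak $N\epsilon$-CCE must have $\Pr_\zeta[y_n\le\theta]\le5/16<1/3$. ∎
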